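# How Much Must an Optimizer Oscillate? Near-Tight Bounds for Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers are designed to keep individual parameters from oscillating. We ask how much oscillation is unavoidable in high-dimensional convex minimization, and whether coordinate-wise rules can remove more of it than momentum. We count the swings of size at least $\rho$ that an average coordinate of the query points makes on the way to accuracy $\epsilon$.

For Lipschitz losses, the optimal worst-case count is $\min\{\rho^{-2/3},\epsilon^{-2}\}$ among deterministic rotation-equivariant methods, such as SGD with momentum. It is $\min\{\rho^{-1/2},\epsilon^{-1}\}$ among deterministic permutation-equivariant methods, such as Adam and AdaRem. For smooth losses with exact gradients, the counts are $\min\{\rho^{-2/3},\epsilon^{-1/2}\}$ and $\min\{\rho^{-1/2},\epsilon^{-1/3}\}$. All four statements hold up to logarithmic factors. The upper bounds are attained at every scale at once by explicit algorithms with optimal convergence rates. For Lipschitz losses and $\rho\ge200\epsilon$, the $\rho^{-1/2}$ lower bound extends to all randomized first-order methods, provided the dimension exceeds a polynomial in $1/\rho$ times the logarithm of the number of queries.

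## 1 Introduction

During training, a parameter usually moves back and forth many times before it settles. Momentum is the standard remedy. Liu et al. (2020) measured these oscillations in image classifiers and argued that momentum leaves too many of them. Their optimizer, AdaRem, compares the sign of each gradient coordinate with the sign of its running average and adjusts that coordinate's learning rate. They observed less oscillation, but their theorem bounds only the regret.

Their argument raises three questions. How little oscillation is compatible with minimizing the loss? Does reaching that minimum slow convergence? Is a coordinate-wise rule necessary, or could a better momentum scheme do as well?

Convergence rates cannot settle the last question. On the standard Euclidean classes of convex losses, SGD and Nesterov's method already have optimal rates. We show that on these same classes, coordinate-wise rules have a polynomial advantage in oscillation. Table 1 gives the results.

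| Deterministic methods | Lipschitz loss, stochastic gradients | Smooth loss, exact gradients |
|---|---|---|
| Rotation-equivariant | $\min\{\rho^{-2/3},\ \epsilon^{-2}\}$ | $\min\{\rho^{-2/3},\ \epsilon^{-1/2}\}$ |
| Permutation-equivariant | $\min\{\rho^{-1/2},\ \epsilon^{-1}\}$ | $\min\{\rho^{-1/2},\ \epsilon^{-1/3}\}$ |

*Table 1: Minimax number of swings of size at least $\rho$ per coordinate, up to powers of $\log(1/\epsilon)$. The lower bounds apply once the entry exceeds a universal constant and the dimension is at least the entry. The case $\rho=0$ counts all changes of direction.*

Let $T$ be the optimal number of iterations for accuracy $\epsilon$. Our contributions, all for convex losses, are as follows.

- We give a coordinate-wise method, CapMo, with the optimal convergence rate. An average coordinate changes direction only $\tilde O(\sqrt T)$ times in the stochastic Lipschitz setting and $\tilde O(T^{2/3})$ times in the smooth setting. It makes $\tilde O(\rho^{-1/2})$ swings of size at least $\rho$, for every $\rho\le1$.
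- We prove that every deterministic rotation-equivariant method needs $\tilde\Omega(T)$ changes of direction per coordinate on some high-dimensional loss, however long it runs. We also give a method that is near-optimal within this class at every scale.
- We prove that CapMo is near-optimal at every scale among deterministic permutation-equivariant methods. For Lipschitz losses, $\rho\ge200\epsilon$ and large dimension, it is near-optimal among all methods.

## 2 Related work

The closest work is Liu et al. (2020), from which we take the question and the practice of measuring oscillation one parameter at a time. We know of no earlier minimax bounds on the number of coordinate swings.

**Sign-based damping.** Reacting to changes of sign goes back to Kesten (1958) and Rprop (Riedmiller and Braun, 1993). Cautious optimizers (Liang et al., 2024) mask coordinates on which the update and the gradient disagree. Restart and reset schemes discard momentum that points uphill (O'Donoghue and Candès, 2015; Le and Teel, 2020). Dead zones appear in $\ell_1$-regularized dual averaging (Xiao, 2010) and in dry friction (Adly and Attouch, 2020). CapMo also has a dead zone. Its additional ingredient is an exponential velocity cap, which controls swings of all sizes together.

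**Momentum.** Our convergence proofs use the anytime online-to-batch conversion and its optimistic form (Cutkosky, 2019; Joulani et al., 2020). Our second algorithm mixes several time scales, an idea used for damping in aggregated momentum (Lucas et al., 2019). Xie et al. (2024) use rotation and permutation equivariance to distinguish SGD from Adam, and explain Adam's advantage through $\ell_\infty$ geometry. Our separation needs only Euclidean assumptions.

**Path length.** Gupta et al. (2021) bound the length of gradient descent trajectories, and Ryu (2026) shows that the Nesterov flow can have infinite length. These results concern particular dynamics, and length does not bound the number of reversals.

**Lower bounds.** We use maxima of shifted linear functions (Nemirovski, 1994), local smoothing (Guzmán and Nemirovski, 2015), and a version of the wall function of Bubeck et al. (2019). Those constructions bound the number of queries or rounds. Ours force the queries to alternate in direction.

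## 3 Method

We first fix the model and the measure of oscillation. We then present the coordinate-wise method and its rotation-equivariant counterpart.

### 3.1 Notations and preliminaries

On $\mathbb R^d$ we use the normalized inner product $\langle x,y\rangle=\frac1d\sum_i x_iy_i$. Norms and gradients refer to this inner product, and $\operatorname{avg}$ denotes the average over coordinates. The letters $c,C$ denote positive universal constants.

The loss $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le1$. We consider two settings.

- **(L)** A query at $x$ returns a vector $g$ that satisfies $\mathbb E g\in\partial f(x)$ and $\mathbb E\|g\|^2\le1$, conditionally on the past.
- **(S)** The gradient of $f$ is $1$-Lipschitz, and a query returns it exactly.

A problem with Euclidean radius $R$ and arbitrary Lipschitz or smoothness constant takes this form after rescaling the loss and substituting $\theta=\theta_0+Rx/\sqrt d$. Swings are thus measured in units of $R/\sqrt d$, the root-mean-square coordinate of a vector of length $R$.

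A *method* queries points $x_0=0,x_1,\dots,x_T$ and outputs $x_T$. It may also observe function values, although our algorithms do not use them. It is *$\epsilon$-accurate* if $\mathbb E f(x_T)-f(x^*)\le\epsilon$ on every instance of the given setting and dimension.

A method is *deterministic* if each query is a function of the earlier answers. Such a method is *permutation-equivariant* if applying a permutation matrix to all earlier gradients, with the function values unchanged, applies the same matrix to the next query. It is *rotation-equivariant* if this holds for every orthogonal matrix. SGD, heavy ball and Nesterov's method are rotation-equivariant, including versions whose coefficients depend on function values and inner products of gradients. Adam, RMSProp, Rprop and AdaRem are permutation-equivariant.

### 3.2 Motivation

#### 3.2.1 The oscillation profile

For a real sequence $y_0,\dots,y_T$ and $\rho\ge0$, let $N_\rho(y)$ be the largest $N$ for which there are times $t_0<\dots<t_N$ such that the differences $y_{t_j}-y_{t_{j-1}}$ are nonzero, alternate in sign, and have magnitude at least $\rho$. We call these differences *swings*. The *oscillation profile* of a run is
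$$\mathcal N(\rho)=\frac1d\sum_{i=1}^dN_\rho(x_{0,i},\dots,x_{T,i}).$$
In particular, $\mathcal N(0)$ is the average number of monotone stretches per coordinate. Every query counts, so oscillation cannot be hidden by reporting an averaged trajectory.

For example, let $f=0$ and let the gradient coordinates be independent random signs. Any method that moves each coordinate strictly against its current gradient has $\mathbb E\mathcal N(0)=(T+1)/2$. This includes SGD and AdaRem without weight decay.

The index of Liu et al. (2020) is built from path length. The profile records more: both algorithms below have polylogarithmic average path length, yet the best profiles of their classes differ polynomially.

#### 3.2.2 Key observation

The following intuition explains the exponents. A momentum method moves with some velocity for a logarithmic amount of rescaled time. To make $N$ swings of size $\rho$, a coordinate's velocity must alternate $N$ times with peaks of about $N\rho$.

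Damping removes energy, and the convergence proof bounds the total energy that can be removed. Linear damping removes about $v^2$ for a peak of height $v$. This gives $N(N\rho)^2\lesssim1$, or $N\lesssim\rho^{-2/3}$. A coordinate-wise rule can make the same peak cost about $v$. This gives $N(N\rho)\lesssim1$, or $N\lesssim\rho^{-1/2}$.

### 3.3 CapMo

Both algorithms use a weight sequence $\Gamma_t$, with $\eta_t=\Gamma_t-\Gamma_{t-1}$ and $\alpha_t=\eta_t/\Gamma_{t-1}$, and a prediction $h_t$ of the next gradient step:
$$
\begin{array}{llll}
\text{(L):}&\Gamma_t=(t+12)/\sqrt T,&\alpha_t=1/(t+11),&h_t=0;\\[2pt]
\text{(S):}&\Gamma_t=(t+24)(t+25)/40,&\alpha_t=2/(t+23),&h_t=-\eta_tg_{t-1}.
\end{array}
$$
Here $g_t$ is the gradient returned at $x_t$. Set
$$\Lambda=2\ln(T+23),\qquad A=\Lambda^{-1/2},\qquad a=\frac{A}{2\Lambda}.$$
The *cap* is the continuous odd function defined for $y\ge0$ by
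$$
\phi(y)=\begin{cases}
0,&y\le A/2,\\
a\big(e^{(y-A)/a}-e^{-\Lambda}\big),&A/2\le y\le A,\\
\phi(A)+2(y-A),&y\ge A.
\end{cases}
$$

**Algorithm 1: Capped momentum (CapMo).** Start with $x_0=s_0=m_0=v_0=0$. For $t=1,\dots,T$, with all vector operations taken coordinate-wise:

1. Set $m_t=s_{t-1}+h_t-x_{t-1}$.
2. Set $\tilde v_t=v_{t-1}+2(m_t-m_{t-1})$.
3. Let $v_t$ be $\tilde v_t$ clipped to the interval with endpoints $0$ and $\phi(m_t)$.
4. Set $\kappa_t=h_t\,\mathbf 1\{|h_t|\ge\alpha_t^{1/3}\}$.
5. Query $x_t=x_{t-1}+\alpha_t(v_t+\kappa_t)$ and set $s_t=s_{t-1}-\eta_tg_t$.

The momentum $m_t$ is the part of the accumulated gradient steps that has not yet been carried out. The velocity $v_t$ never opposes it. The velocity can fall quickly, but it can rise only as far as the cap allows. The correction $\kappa_t$ vanishes in setting (L).

**Theorem 1.** *CapMo is deterministic and permutation-equivariant. For all $d,T\ge1$, it satisfies*
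$$
\begin{array}{lll}
\text{in (L):}&\mathbb Ef(x_T)-f(x^*)\le24/\sqrt T,\qquad&\mathbb E\mathcal N(0)\le C\sqrt\Lambda\,T^{1/2};\\[2pt]
\text{in (S):}&f(x_T)-f(x^*)\le960/T^2,&\mathcal N(0)\le C\sqrt\Lambda\,T^{2/3}.
\end{array}
$$
*In both settings, for every $\rho>0$,*
$$\mathbb E\mathcal N(\rho)\le C\big(\Lambda^{5/4}\rho^{-1/2}+\Lambda^3\big).$$

The error bounds have the optimal dimension-free order (Nemirovski and Yudin, 1983), with no logarithmic loss. The algorithm does not depend on $\rho$. All proofs are in the Appendix.

### 3.4 DyMo

The rotation-equivariant method uses linear damping at every dyadic time scale. Let $J=\lfloor\log_2T\rfloor+1$ and $\pi_j(t)=2^j\lfloor(t-1)/2^j\rfloor$.

**Algorithm 2: Dyadic momentum (DyMo).** Start with $x_0=s_0=0$. For $t=1,\dots,T$:

1. Set $z_t=2(s_{t-1}+h_t)-\frac1J\sum_{j=0}^{J-1}s_{\pi_j(t)}$.
2. Query $x_t=(\Gamma_{t-1}x_{t-1}+\eta_tz_t)/\Gamma_t$ and set $s_t=s_{t-1}-\eta_tg_t$.

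**Theorem 2.** *DyMo is deterministic and rotation-equivariant. In both settings it satisfies the error bounds of Theorem 1, and for every $\rho>0$,*
$$\mathbb E\mathcal N(\rho)\le C\Lambda^{4/3}\rho^{-2/3}.$$

Since $\mathcal N(\rho)\le\mathcal N(0)\le T$ always holds, Theorems 1 and 2 give all the upper bounds in Table 1.

## 4 Lower bounds

All lower bounds use exact gradients or subgradients, so noise is not the source of the oscillation. Theorems 3 and 4 allow any number of queries and any $\rho\ge0$, with negative powers of $0$ read as $\infty$.

### 4.1 Coordinate-wise methods

**Theorem 3.** *Let $M=\min\{\rho^{-1/2},\epsilon^{-1}\}$ in setting (L) and $M=\min\{\rho^{-1/2},\epsilon^{-1/3}\}$ in setting (S). If $d\ge M\ge32$, every $\epsilon$-accurate deterministic permutation-equivariant method has an instance with*
$$\mathcal N(\rho)\ge M/128.$$

The hard loss reveals the coordinates one block at a time. To see the next block, the method must move the mean of all unrevealed coordinates across zero. Half of the coordinates are never revealed and take part in every crossing.

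### 4.2 Momentum methods

**Theorem 4.** *Let $M=\min\{\rho^{-2/3},\epsilon^{-2}\}$ in setting (L) and $M=\min\{\rho^{-2/3},\epsilon^{-1/2}\}$ in setting (S). If $d\ge M\ge C$, every $\epsilon$-accurate deterministic rotation-equivariant method has an instance with*
$$\mathcal N(\rho)\ge cM/\ln^{4/3}M.$$

At $\rho=0$, this is the full iteration complexity up to logarithms. The proof shows that the queries must span a large volume. It then rotates the loss so that a constant fraction of the coordinates zigzag.

### 4.3 Arbitrary methods

A method without symmetry could move a mean back and forth while raising some coordinates monotonically and lowering the others. A wall function rules this out for swings larger than a multiple of the target accuracy.

**Theorem 5.** *In setting (L), suppose that $200\epsilon\le\rho\le1/256$ and $d\ge C\rho^{-4}\ln(T/\rho)$. Every $\epsilon$-accurate method with $T$ steps, possibly randomized, has an instance with*
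$$\mathbb E\mathcal N(\rho)\ge\frac1{128\sqrt\rho}.$$

## 5 Conclusion

We determined the minimax oscillation profile of high-dimensional convex minimization, up to logarithms, for deterministic rotation-equivariant and permutation-equivariant methods. In this setting the thesis of Liu et al. (2020) holds: coordinate-wise damping removes oscillation that no deterministic rotation-equivariant momentum scheme can remove, and it does so at the optimal convergence rate.

Our results are worst-case and do not cover nonconvex losses. They also leave a gap for methods that randomize or break permutation symmetry. For these methods, the total number of reversals per coordinate in setting (L) lies between $\Omega(\epsilon^{-1/2})$ and $\tilde O(\epsilon^{-1})$, and we prove no lower bound in setting (S).

## Appendix A: Proof of Theorem 1

Write $\xi_t=-\eta_tg_t$, $r_t=\xi_t-h_t$ and $F_t=f(x_t)-f(x^*)$. In both settings $\alpha_t\le2/(t+23)$, so
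$$\alpha_t\le\frac1{12},\qquad\sum_t\alpha_t\le\Lambda,\qquad\sum_t\alpha_t^{5/3}\le1.$$
Sums over $t$ run from $1$ to $T$ unless stated otherwise.

**Lemma 1.** *Suppose that $x_t=x_{t-1}+\alpha_tw_t$, where $w_t$ is square-integrable and determined before $g_t$ is drawn. Suppose that each coordinate satisfies*
$$\sum_t(x_t+w_t)\xi_t\ \ge\ \tfrac12s_T^2+Z-3\sum_tr_t^2-7\tag{1}$$
*for some $Z\ge0$ depending on the coordinate and the run. Then*
$$\mathbb E\Big[\Gamma_TF_T+\operatorname{avg}Z+\sum_t\|r_t\|^2\Big]\le24.$$

*Proof.* Let $\bar g_t\in\partial f(x_t)$ be the conditional mean of $g_t$. Convexity and $\Gamma_{t-1}\alpha_t=\eta_t$ give
$$\Gamma_tF_t-\Gamma_{t-1}F_{t-1}=\eta_tF_t+\Gamma_{t-1}(F_t-F_{t-1})\le\eta_t\langle\bar g_t,x_t+w_t-x^*\rangle.$$
In setting (S) we have the stronger inequality $F_t-F_{t-1}\le\langle g_t,x_t-x_{t-1}\rangle-\frac12\|g_t-g_{t-1}\|^2$. Since $\Gamma_{t-1}/(2\eta_t^2)\ge4$ there, we may subtract $4\|r_t\|^2$ from the right side of the display.

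Sum over $t$ and take expectations, replacing $\bar g_t$ by $g_t$. By (1) and $\langle s_T,x^*\rangle-\frac12\|s_T\|^2\le\frac12$,
$$\sum_t\eta_t\langle g_t,x_t+w_t-x^*\rangle\le7.5-\operatorname{avg}Z+3\sum_t\|r_t\|^2.$$
In (L), the claim follows from $\Gamma_0F_0\le12$ and $\mathbb E\sum_t\|r_t\|^2\le1$. In (S), it follows from $\Gamma_0F_0\le7.5$ and the subtracted terms. ∎

For the rest of this section, fix one coordinate of CapMo and drop its index. Put $w_t=v_t+\kappa_t$ and $u_t=\alpha_tw_t$. These are bounded by a multiple of $\sum_{j<t}|g_j|$, so they are square-integrable. Extend steps 1–3 to $t=T+1$ with $h_{T+1}=0$.

Define the energy removed by clipping:
$$D_t=v_t(\tilde v_t-v_t),\qquad D=\sum_{t=1}^{T+1}D_t.$$
Each $D_t$ is nonnegative because the clipping interval contains $0$. The next lemma shows that this energy is linear in the small velocity peaks.

**Lemma 2.** *(i) For all $t$, $|2m_t-v_t|\le2A$.*

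*(ii) If $t_1<\dots<t_n\le T$ and the values $v_{t_j}$ are nonzero and alternate in sign, then*
$$\sum_{j=1}^n\min\{|v_{t_j}|,a/2\}\le D/a+1.$$

*Proof.* Let $\psi(y)=2y-\phi(y)$. This function is odd and nondecreasing, satisfies $|\psi|\le2A$, and has $\psi'\ge1$ almost everywhere on $(0,A)$. Let $\beta_t=2m_t-v_t$, so that $2m_t-\tilde v_t=\beta_{t-1}$.

The value $v_t$ lies between $\tilde v_t$ and $\phi(m_t)$. Hence $\beta_t$ lies between $\beta_{t-1}$ and $\psi(m_t)$, and (i) follows by induction.

Call a maximal interval of times in $\{1,\dots,T\}$ on which $m_t$ has one strict sign an *excursion*. Consider a positive excursion $\{p+1,\dots,q\}$. Let $\bar m_p=0$ and $\bar m_t=\max_{p<j\le t}m_j$. Since $m_p\le0$, we have $v_p\ge\phi(m_p)$ and so $\beta_p\le\psi(m_p)\le0$. Induction gives $\beta_t\le\psi(\bar m_t)$ for $p\le t\le q$.

Whenever $m_t>\bar m_{t-1}$,
$$\tilde v_t-\phi(m_t)=\psi(\bar m_t)-\beta_{t-1}\ge\psi(\bar m_t)-\psi(\bar m_{t-1})\ge0.$$
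At such a time $v_t=\phi(\bar m_t)$, and therefore $D_t\ge\int_{\bar m_{t-1}}^{\bar m_t}\phi\psi'$.

Let $y=\min\{\bar m_q,A\}$. We have $\phi\ge a\phi'-ae^{-\Lambda}$ almost everywhere on $(0,A)$, and $A\le1$. Thus
$$\sum_{t=p+1}^qD_t\ge\int_0^y\phi\ge a\phi(y)-ae^{-\Lambda}.$$
Since $\phi(A)\ge a/2$, every time $t$ in the excursion satisfies
$$\min\{|v_t|,a/2\}\le\phi(y)\le\frac1a\sum_{j=p+1}^qD_j+e^{-\Lambda}.$$
Negative excursions are symmetric. The times $t_j$ lie in distinct excursions, and $Te^{-\Lambda}\le1$. Summing proves (ii). ∎

**Lemma 3.** *CapMo satisfies (1) with $Z=\frac18\big(D+\sum_t\alpha_tw_t^2+\sum_t\kappa_t^2\big)$.*

*Proof.* We treat the three parts of $x_t+v_t+\kappa_t$ in turn. Summation by parts, with $s_{t-1}=m_t-h_t+x_{t-1}$ and $m_{T+1}=s_T-x_T$, gives
$$\sum_tx_t\xi_t=x_Ts_T-\sum_ts_{t-1}u_t=\tfrac12s_T^2-\tfrac12m_{T+1}^2+\tfrac12\sum_tu_t^2+\sum_t(h_t-m_t)u_t.\tag{2}$$

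With $r_0=u_0=0$, we have $m_t-m_{t-1}=h_t+r_{t-1}-u_{t-1}$. Hence
$$\sum_tv_t\xi_t=\sum_{t=1}^{T+1}v_t(m_t-m_{t-1})-\sum_t(v_{t+1}-v_t)(r_t-u_t)+\sum_tv_tu_t.$$
Step 2 gives $v_t(m_t-m_{t-1})=\frac14(v_t^2-v_{t-1}^2)+\frac14(v_t-v_{t-1})^2+\frac12D_t$. Completing squares, we obtain
$$\sum_tv_t\xi_t\ge\tfrac14v_{T+1}^2+\tfrac12D-\sum_t(r_t-u_t)^2+\sum_tv_tu_t.\tag{3}$$

Finally,
$$\kappa_t\xi_t=\kappa_t^2+\kappa_tr_t\ge\tfrac12\kappa_t^2-\tfrac12r_t^2.\tag{4}$$

Lemma 2(i) implies $\frac14v_{T+1}^2-\frac12m_{T+1}^2\ge-A^2$. Adding (2)–(4), the left side of (1) is at least
$$\tfrac12s_T^2-A^2+\tfrac12D+\sum_t\Big[(v_t+h_t-m_t)u_t-\tfrac32u_t^2+\tfrac12\kappa_t^2-\tfrac52r_t^2\Big].$$
Write $v_t+h_t-m_t=\frac12w_t+\zeta_t$, where
$$\zeta_t=\tfrac12\kappa_t+(h_t-\kappa_t)+(\tfrac12v_t-m_t),\qquad\zeta_t^2\le3\big(\tfrac14\kappa_t^2+\alpha_t^{2/3}+A^2\big).$$
Since $\alpha_t\le1/12$,
$$(\tfrac12w_t+\zeta_t)u_t-\tfrac32u_t^2\ \ge\ \tfrac18\alpha_tw_t^2-\alpha_t\zeta_t^2\ \ge\ \tfrac18\alpha_tw_t^2-\tfrac1{16}\kappa_t^2-3\alpha_t^{5/3}-3A^2\alpha_t.$$
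The constant losses total at most $A^2+3+3A^2\Lambda\le7$. ∎

We now prove the theorem. Determinism and equivariance are immediate from the update rule. Lemmas 1 and 3 give the error bounds, together with
$$\mathbb E\operatorname{avg}\Big[D+\sum_t(\alpha_tw_t^2+\kappa_t^2+r_t^2)\Big]\le C.\tag{5}$$

*Swings of size $\rho>0$.* Take $N$ alternating swings of one coordinate, on consecutive time intervals $I_j=(t_{j-1},t_j]$. Let $\tau_j=\sum_{t\in I_j}\alpha_t$. Call a swing *exceptional* if $\sum_{t\in I_j}\alpha_t|\kappa_t|\ge\rho/2$. Since $\alpha_t\le|\kappa_t|^3$ whenever $\kappa_t\ne0$, the number of exceptional swings satisfies
$$N'\le\sum_t\sqrt{2\alpha_t|\kappa_t|/\rho}\le\sqrt{2/\rho}\,\sum_t\kappa_t^2.$$
Every other swing contains a time at which $v_t$ has the sign of the swing and $|v_t|\ge\rho/(2\tau_j)$. Among these times we can choose $n\ge N-2N'$ with alternating signs.

Let $y_1,\dots,y_n$ be the values of $\min\{|v_t|,a/2\}$ at the chosen times, and let $Y=D/a+1$. Cauchy–Schwarz and Lemma 2(ii) give
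$$n^2\le\Big(\sum_jy_j\Big)\Big(\sum_j\frac1{y_j}\Big)\le Y\Big(\frac{2\Lambda}\rho+\frac{2n}a\Big).$$
Thus $n\le\sqrt{2Y\Lambda/\rho}+2Y/a$. We have $1/a=2\Lambda^{3/2}$, so (5) gives $\mathbb E\operatorname{avg}Y\le C\Lambda^{3/2}$. Averaging $N\le n+2N'$ and applying Jensen's inequality proves the bound on $\mathcal N(\rho)$.

*All swings.* Now call a swing exceptional if it contains a nonzero $\kappa_t$. There are none in (L), and at most $\alpha_T^{-2/3}\sum_t\kappa_t^2$ in (S). As before, we find $n\ge N-2N'$ times at which $v_t$ is nonzero with alternating signs. At these times $m_t$ also alternates and $|m_t|>A/2$. Hence
$$\frac{nA}2\le\sum_t|m_t-m_{t-1}|\le\sum_t\big(|r_t|+|u_t|+|\kappa_t|\big)+\sum_t|h_t-\kappa_t|.$$
By (5) and Cauchy–Schwarz, the first sum on the right has expected average at most $C\sqrt T$. The second is zero in (L) and at most $\sum_t\alpha_t^{1/3}\le CT^{2/3}$ in (S). This proves both bounds on $\mathcal N(0)$. ∎

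Inequality (5) also bounds the expected average path length by $C\sqrt\Lambda$.

## Appendix B: Proof of Theorem 2

Each query is a fixed linear combination of earlier gradients, so DyMo is rotation-equivariant. Put $z_0=0$ and $w_t=z_t-x_t$. Then $x_t=x_{t-1}+\alpha_tw_t$.

Fix a coordinate. For any interval $(p,q]$,
$$\sum_{t=p+1}^q(s_{t-1}-s_p+h_t)\xi_t=\tfrac12(s_q-s_p)^2+\tfrac12\sum_{t=p+1}^q(h_t^2-r_t^2).\tag{6}$$
The *blocks of level $j$* are the intervals $(p,\min\{p+2^j,T\}]$ with $0\le p<T$ a multiple of $2^j$. Let $\Sigma$ be the sum of the squared increments of $s$ over all blocks of levels $0,\dots,J-1$. Applying (6) to $(0,T]$ and to every block gives
$$\sum_tz_t\xi_t=\tfrac12s_T^2+Z-\sum_tr_t^2,\qquad Z=\frac\Sigma{2J}+\sum_th_t^2.$$
Lemma 1 now yields the error bounds and $\mathbb E\operatorname{avg}Z\le24$.

For a sequence $y$, let
$$V(y)=\max_{t_0<t_1<\cdots}\Big(\sum_j(y_{t_j}-y_{t_{j-1}})^2\Big)^{1/2}.$$
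This is a seminorm, and a nondecreasing change of time does not increase it. Every interval is a disjoint union of at most $2J$ blocks, so Cauchy–Schwarz gives $V(s)^2\le2J\Sigma$. Consequently,
$$V(z)\le3V(s)+4\Big(\sum_th_t^2\Big)^{1/2}\le CJ\sqrt Z.$$
Let $\iota(y)=\min\{j\ge0:\Gamma_j\ge y\}$. Then $x_t=\int_0^1z_{\iota(\theta\Gamma_t)}\,d\theta$ is an average of time changes of $z$. Thus $V(x)\le V(z)$ and $V(w)\le CJ\sqrt Z$.

Take $N$ alternating swings of size at least $\rho$, with $\tau_j$ as in Appendix A. The $j$th swing contains a time at which $w_t$ has its sign and $|w_t|\ge\rho/\tau_j$. These signs alternate and $w_0=0$, so
$$V(w)^2\ge\rho^2\sum_j\tau_j^{-2}\ge\rho^2N^3/\Lambda^2.$$
Therefore $N\le C(\Lambda^4Z/\rho^2)^{1/3}$, and Jensen's inequality completes the proof. ∎

The path length of a coordinate is at most $\Lambda V(w)$, whose expected average is at most $C\Lambda^2$.

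## Appendix C: Proof of Theorem 3

We use standard facts about the Moreau envelope. For a convex $1$-Lipschitz function $H$ and $\mu>0$, let
$$\hat H(x)=\min_y\Big\{H(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.$$
Then $\hat H$ is convex, $1$-Lipschitz and $1/\mu$-smooth. It has the same minimizers and minimum as $H$, and $\hat H\ge H-\mu/2$. It also inherits every orthogonal symmetry of $H$. The minimizing $y$ lies within distance $\mu$ of $x$, and $\nabla\hat H(x)=(x-y)/\mu$. Hence two such functions that agree on the closed ball of radius $\mu$ about $x$ have envelopes with the same value and gradient at $x$.

**The construction.** For an integer $1\le K\le d/2$, set $\delta=1/(8K)$ and $\gamma=1/(16K^2)$. Choose disjoint sets $B_1,\dots,B_K\subset\{1,\dots,d\}$, each of size $\lfloor d/(2K)\rfloor\ge d/(4K)$. Let $S_k$ be the complement of $B_1\cup\dots\cup B_k$, so that $|S_k|\ge d/2$. Let $b_k(x)$ be the mean of the coordinates of $x$ in $S_k$, and define
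$$\ell_k(x)=\delta-(-1)^kb_k(x)-k\gamma,\qquad0\le k\le K.$$
Each $\ell_k$ is $\sqrt2$-Lipschitz.

Let $x^*$ equal $(-1)^K\delta$ on $S_K$ and $(-1)^{k-1}\delta(|S_{k-1}|+|S_k|)/|B_k|$ on $B_k$. Its entries lie in $[-1,1]$. Telescoping gives $b_k(x^*)=(-1)^k\delta$, so $\ell_k(x^*)\le0$ for all $k$.

If $x$ is constant on $S_k$ and $y=(-1)^kb_k(x)$, then
$$\ell_j(x)=\delta-(-1)^{j-k}y-j\gamma\qquad(j\ge k).\tag{7}$$

**The forced swings.** Take $K=\lfloor M/32\rfloor$, $\mu=\gamma/8$ and $H_k=\frac12\max\{0,\ell_0,\dots,\ell_k\}$. The instance is $\hat H_K$ in setting (L) and $\mu\hat H_K$ in setting (S). Both have minimum $0$ at $x^*$.

We divide the run into stages, starting with stage $0$. In stage $k<K$, we maintain that all earlier gradients are constant on $S_k$. By equivariance, the current query $x$ is then constant on $S_k$, and (7) applies. Each $\ell_j$ differs from $\ell_j(x)$ by less than $\gamma/4$ on the ball of radius $\mu$ about $x$. There are two cases.

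1. If $y<\gamma/4$, then $\ell_k(x)-\ell_j(x)>\gamma/2$ for all $j>k$. So $H_K=H_k$ on the ball, and by symmetry the gradient is constant on $S_k$. The stage continues.
2. If $y\ge\gamma/4$, we use $\ell_j(x)=\ell_{j-2}(x)-2\gamma$ for $j\ge k+2$. So $H_K=H_{k+1}$ on the ball, and the gradient is constant on $S_{k+1}$. The next query belongs to stage $k+1$.

Every query in a stage $k<K$ satisfies
$$\hat H_K(x)\ge\tfrac14\big(\ell_k(x)+\ell_{k+1}(x)\big)-\mu/2>\delta/4.$$
Its error exceeds $1/(32K)\ge\epsilon$ in (L) and $\mu\delta/4=(16K)^{-3}\ge\epsilon$ in (S). An $\epsilon$-accurate method must therefore finish all $K$ stages.

At the last query of stage $k$, every $i\in S_K$ has $(-1)^kx_i\ge\gamma/4\ge\rho$. These coordinates start at zero, so each makes at least $K$ swings. Hence $\mathcal N(\rho)\ge K/2\ge M/128$. ∎

## Appendix D: Proof of Theorem 4

We need a special case of the restricted invertibility theorem.

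**Lemma 4** (Spielman and Srivastava, 2012, Theorem 2 with parameter $1/2$). *If $P$ is a $K\times K$ orthogonal projection matrix of rank $r$, there is an index set $I$ with $|I|\ge\lfloor r/4\rfloor$ such that all eigenvalues of the principal submatrix $P_{II}$ are at least $r/(4K)$.*

Let $K=\lfloor c_0M/\ln^{1/3}M\rfloor$ for a small universal constant $c_0$. By taking the constant $C$ in the theorem large, we may assume that $K$ exceeds any given constant and that $K+1\le M/16$. Set
$$\delta=(K+1)^{-1/2},\qquad\gamma=\delta/(2K),\qquad\mu=\gamma/8.$$
For orthonormal vectors $q_0,\dots,q_K$, define in this section
$$\ell_k(x)=\delta-\langle q_k,x\rangle-k\gamma,\qquad H_k(x)=\max\{0,\|x\|-1,\ell_0(x),\dots,\ell_k(x)\}.$$
The instance is again $\hat H_K$ or $\mu\hat H_K$. Its minimum is $0$, attained at the unit vector $\delta\sum_kq_k$.

**The queries span a large volume.** In stage $k<K$, we maintain that all earlier gradients lie in $E_k=\operatorname{span}(q_0,\dots,q_k)$. Equivariance under the reflection in $E_k$ puts the current query $x$ in $E_k$. Thus $\ell_j(x)=\delta-j\gamma$ for $j>k$.

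If $\langle q_k,x\rangle<\gamma/2$ or $\|x\|>3$, then $H_k(x)$ exceeds every such $\ell_j(x)$ by more than $\gamma/2$. So $H_K=H_k$ on the ball of radius $\mu$ about $x$. The gradient lies in $E_k$ by symmetry, and the stage continues. Otherwise we end the stage. In that case $H_K=H_{k+1}$ on the ball, so the gradient lies in $E_{k+1}$.

In every stage $k<K$ we have $\hat H_K(x)\ge\ell_K(x)-\mu/2>\delta/4$. The error exceeds $\delta/4\ge\epsilon$ in (L) and $1/(64K(K+1))\ge\epsilon$ in (S). So all $K$ stages end.

Let $y_k$ be the last query of stage $k$, and let $X$ be the $K\times(K+1)$ matrix with entries $X_{kj}=\langle y_k,q_j\rangle$. It is lower triangular, its diagonal entries are at least $\gamma/2$, and its rows have Euclidean norm at most $3$. Changing the orthonormal vectors applies an orthogonal map to the whole run. Therefore *$X$ does not depend on their choice*.

Let $r$ be the number of singular values of $X$ that are at least $\gamma/4$. Taking the product of all singular values gives
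$$(\gamma/2)^K\le(3\sqrt K)^r(\gamma/4)^{K-r},\qquad\text{so}\qquad r\ge\frac K{\log_2(34K^2)}.$$
We have $XX^\top\succeq(\gamma/4)^2P$ for a projection $P$ of rank $r$. Lemma 4 gives a set $I$ of rows such that
$$X_IX_I^\top\succeq\sigma^2\,\mathrm{Id},\qquad\sigma=\frac\gamma8\sqrt{\frac rK}.$$
After discarding at most half of $I$, its size $n$ is a power of two and $n\ge cK/\ln K$. Also $\sigma\ge cK^{-3/2}(\ln K)^{-1/2}\ge M^{-3/2}\ge\rho$ when $c_0$ is small.

**The rotation.** We specify $q_0,\dots,q_K$ through the vectors $p_i=(q_{0,i},\dots,q_{K,i})^\top$. Orthonormality means $\frac1d\sum_ip_ip_i^\top=\mathrm{Id}$.

Let $d'=n\lfloor d/(2n)\rfloor\in[d/4,d/2]$. Let $\omega_1,\dots,\omega_{d'}\in\{\pm1\}^I$ list the rows of a Hadamard matrix of order $n$, each equally often. For $i\le d'$, put $p_i=\sigma X_I^+\omega_i$, where $X_I^+$ is the pseudoinverse. Then
$$\frac1d\sum_{i\le d'}p_ip_i^\top=\frac{d'}d\,\sigma^2X_I^+(X_I^+)^\top\preceq\mathrm{Id}.$$
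The deficit is positive semidefinite and has rank at most $K+1\le d-d'$. We choose the remaining $p_i$ to supply it.

For $i\le d'$ and $k\in I$, the $i$th coordinate of $y_k$ is now $(Xp_i)_k=\sigma\omega_{i,k}$. Adjacent columns of a Hadamard matrix disagree in exactly half of the rows. So these coordinates change sign $(n-1)/2$ times on average along $I$. Counting also the first swing from zero,
$$\mathcal N(\rho)\ge\frac14\cdot\frac{n+1}2\ge\frac{cM}{\ln^{4/3}M}.\qquad∎$$

## Appendix E: Proof of Theorem 5

Use the construction of Appendix C with $K=\lfloor1/(8\sqrt\rho)\rfloor\ge2$, so that $\gamma\ge4\rho$. Choose the blocks $B_1,\dots,B_K$ uniformly at random. Set
$$\lambda=\frac1{200K},\qquad\nu=\frac\gamma{100},\qquad\tau=\frac\nu{6K^2}.$$
Define
$$\mathcal G_k=\{g:\|g\|\le1,\ |b_j(g)|\le(j+1)\tau\text{ for }0\le j\le k\},$$
$$W_k(x)=\max_{g\in\mathcal G_k}\Big\{\langle g,x\rangle-\frac\nu2\|g\|^2\Big\},$$
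$$f_k(x)=\max\{0,\ \|x\|-1,\ W_k(x)-\nu,\ \lambda\ell_0(x),\dots,\lambda\ell_k(x)\}.$$
The function $f_k$ is convex and $1$-Lipschitz, and it depends only on $B_1,\dots,B_k$. The instance is $f=f_K$. Its oracle returns the value and the subgradient of least norm.

For $g\in\mathcal G_K$, we have $|\langle g,\mathbf 1_{B_j}\rangle|\le2(K+1)\tau$ and $|\langle g,\mathbf 1_{S_K}\rangle|\le(K+1)\tau$. The vector $x^*$ is constant on these sets, with entries in $[-1,1]$. Hence $W_K(x^*)\le(2K+1)(K+1)\tau\le\nu$, and $f(x^*)=0=\min f$.

For a point $x$ and $k<K$, let $y=(-1)^kb_k(x)$. Let $p_i=x_i-b_k(x)$ for $i\in S_k$ and $p_i=0$ elsewhere. Put $\hat p=p/\|p\|$, or $\hat p=0$ if $p=0$. Let $\hat g$ be the maximizer defining $W_k(x)$. We call the pair $(x,k)$

- *typical* if $|b_j(z)-b_k(z)|<\tau$ for both $z\in\{\hat p,\hat g\}$ and all $j>k$;
- *productive* if $\|x\|\le2$, $y\ge\gamma/4$ and $\|p\|\le y/8$.

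**Lemma 5.** *If $(x,k)$ is typical, then $f(x)\ge\gamma/200$. Moreover, in a neighborhood of $x$, we have $f=f_{k+1}$ if the pair is productive and $f=f_k$ otherwise.*

*Proof.* The maximizer $\hat g$ is the projection of $x/\nu$ onto $\mathcal G_k$, so it is continuous in $x$. By typicality, it satisfies the constraints with $j>k$ strictly. Hence $W_K=W_{k+1}=W_k$ near $x$. Next, $b_j(\hat p)=0$ for $j\le k$, so typicality gives $\hat p\in\mathcal G_K$. Therefore $W_k(x)\ge\|p\|-\nu/2$.

For the local equalities, it remains to show that the omitted linear pieces are strictly dominated at $x$. If $\|x\|>2$, then $\|x\|-1$ strictly dominates every $\lambda\ell_j(x)$, and $f(x)>1$.

Suppose that $\|x\|\le2$. Then $\|p\|\le2$, so (7) holds with error at most $2\tau\le\gamma/300$. It follows that
$$f(x)\ge\tfrac\lambda2\big(\ell_k(x)+\ell_{k+1}(x)\big)\ge\lambda\delta/2=\gamma/200.$$
It also follows that $\ell_j(x)<\ell_{j-2}(x)$ for $j\ge k+2$, which settles the productive case. If $y<\gamma/4$, then $\ell_j(x)<\ell_k(x)$ for all $j>k$.

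In the remaining case, $y\ge\gamma/4$ and $\|p\|>y/8$. Since $\delta=2K\gamma\le8Ky$, every $j>k$ satisfies
$$\lambda\ell_j(x)\le\lambda(\delta+y+2\tau)\le\frac y{20}<\frac y8-\frac{3\nu}2\le W_k(x)-\nu.\qquad∎$$

We return to the theorem. Run the method, with the same internal randomness, against a simulated oracle that starts in stage $0$. In stage $k$, the simulation answers an unproductive query using $f_k$. It answers a productive query using $f_{k+1}$ and moves to stage $k+1$. It stops on reaching stage $K$.

The event that $x_t$ is queried in stage $k$, and the value of $x_t$ on that event, depend only on the internal randomness and $B_1,\dots,B_k$. Condition on these. For $j>k$, the set $S_j$ is then a uniform subset of $S_k$ of fixed size. Its membership indicators are negatively associated (Joag-Dev and Proschan, 1983). In particular, for weights of one sign, the moment generating function of their weighted sum is at most that of independent indicators with the same means.

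For a fixed $z$ with $\|z\|\le1$, write
$$U=|S_j|\big(b_j(z)-b_k(z)\big)=\sum_{i\in S_k}z_i\Big(\mathbf 1\{i\in S_j\}-\frac{|S_j|}{|S_k|}\Big).$$
Separate the positive and negative weights by Cauchy–Schwarz, and apply Hoeffding's lemma to each part. This gives $\mathbb Ee^{\theta U}\le e^{\theta^2d/4}$ for all real $\theta$. Since $|S_j|\ge d/2$,
$$\Pr\big(|b_j(z)-b_k(z)|\ge\tau\big)\le2e^{-\tau^2d/4}.$$
The probability that some simulated query is atypical is therefore at most $4K(T+1)e^{-\tau^2d/4}$. Because $\tau=1/(9600K^4)$, the assumption on $d$ makes this at most $1/4$.

When all simulated queries are typical, Lemma 5 shows that the real run agrees with the simulation until it stops. It also shows that every query before stage $K$ has error at least $\gamma/200\ge4\epsilon$. By Markov's inequality, the real output has such an error with probability at most $1/4$. So with probability at least $1/2$, the real run makes a productive query in each stage $0,\dots,K-1$.

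At the productive query of stage $k$, we have $\|p\|\le y/8$. Hence all but $d/16$ coordinates of $S_k$ satisfy $(-1)^kx_i\ge y/2\ge\gamma/8$. For each of the $K-1$ pairs of consecutive stages, at least $3d/8$ coordinates of $S_K$ satisfy this inequality in both stages. A coordinate that does so for $n$ pairs makes at least $n$ alternating swings of size at least $\gamma/4\ge\rho$.

Averaging over the blocks and the internal randomness,
$$\mathbb E\mathcal N(\rho)\ge\frac3{16}(K-1)\ge\frac{K+1}{16}\ge\frac1{128\sqrt\rho}.$$
Some fixed choice of blocks attains at least this average. ∎
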